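\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\renewcommand\a{\bm{a}}
\renewcommand\b{\bm{b}}
\renewcommand\v{\bm{v}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Re-embedding rough data: when, and how fast,\\ leapfrog distances collapse a connected cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leapfrog distance between two data points is the cost of the cheapest chain joining them when each hop costs its squared length. Jiang, Tan and Vavasis showed that re-embedding by this distance lets sum-of-norms clustering recover connected clusters that satisfy several regularity conditions. We ask what happens without those conditions. Connectedness alone suffices in $\R^d$ if and only if $d\le2$; when hops cost their $p$th power, it suffices if and only if $p\ge d$. Our main theorem solves the natural borderline case, $n$ points on a Brownian path. Their leapfrog distances decay polynomially for $d\le3$, like $\exp(-(1+o(1))\sqrt{\log n})$ for $d=4$, and like $\kappa_d(\log n)^{-2/(d-4)}$ times the elapsed time for $d\ge5$, with $\kappa_d$ identified. Consequently, the sample size needed to separate two parallel trajectories at distance $\delta$ is respectively polynomial in $1/\delta$, quasi-polynomial, and $\exp(\Theta(\delta^{-(d-4)}))$.
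\end{abstract}

\section{Introduction}

Sum-of-norms (SON) clustering \cite{pelckmans,hocking,lindsten} groups points $\b_1,\ldots,\b_n$ by solving
\begin{equation}
\min_{\x_1,\ldots,\x_n}\ \frac12\sum_{i=1}^n|\x_i-\b_i|^2+\lambda\sum_{i<j}|\x_i-\x_j|
\label{eq:son}
\end{equation}
and placing $i,j$ together when $\x_i^*=\x_j^*$. Here $|\cdot|$ is the Euclidean norm. The problem is convex, and its clusters form a hierarchy in $\lambda$ \cite{chiquet}. On raw coordinates, however, it finds only convex clusters \cite{nguyen} and cannot separate nearby balls \cite{dunlap}.

Jiang, Tan and Vavasis \cite{jtv} remove both obstacles by first computing leapfrog distances between the data points $\a_1,\ldots,\a_n\in\R^d$ and then converting them into new coordinates $\b_i$. Their guarantee rests on one fact: leapfrog distances inside a cluster tend to zero. They prove it for a density that is bounded below on a support with a local volume bound and finite path diameter. Precise asymptotics are known for regular densities on manifolds \cite{hwang,groisman,trillos}, building on Euclidean first-passage percolation \cite{howard}. The choice of the exponent for regular clusters is studied in \cite{chazal}.

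The method is meant for clusters of arbitrary shape, so one would like to know whether connectedness is enough, and at what sample size. For a curve that is H\"older continuous with exponent above $1/2$, hopping between consecutive samples already has vanishing cost. Trajectories of a diffusion lie exactly at the boundary of this argument. On a Brownian path, the cost of consecutive hops tends to the quadratic variation, which is positive. Any collapse must come from a careful choice of longer hops.

Section~\ref{sec:pipe} recalls the method. Section~\ref{sec:worst} finds the worst-case leapfrog distance in a connected cluster, for every exponent and dimension. Section~\ref{sec:bm} contains the main result, the asymptotics on a Brownian path. Section~\ref{sec:rec} turns both into matching statements of success and failure for SON clustering, and Section~\ref{sec:conc} lists open questions. All proofs are in the appendices.

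We end the introduction with the closest work outside clustering. The qualitative geometry in Section~\ref{sec:worst} is classical: see Whitney \cite{whitney}, Besicovitch and Schoenberg \cite{bs}, and Bates \cite{bates}. Our examples adapt Whitney's construction. The logarithmic bound there is closely related to the criterion for inversely H\"older maps of Cantor sets in the recent preprint \cite{yomdinconj}; we give a short direct proof. Extreme quadratic sums of Brownian motion go back to L\'evy \cite{levy}. The \emph{largest} sums were determined by Taylor \cite{taylor} and, for random walks, by Lewko and Lewko \cite{lewko}. Leapfrog distance asks for the \emph{smallest}, and we know of no earlier asymptotics for it. Tracking rare intersections scale by scale is an idea from four-dimensional random walks \cite{lawler,shiraishi}. The new feature here is feedback: whether a near-intersection is useful depends on the savings already made at all smaller scales.

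\section{From coordinates to distances and back}
\label{sec:pipe}

For a finite set $X\subset\R^d$ and an exponent $p>1$, define
\[
\LF_p(x,y)=\min\Big\{\sum_{i=1}^k|z_i-z_{i-1}|^p:\ z_0=x,\ z_k=y,\ z_i\in X\Big\}.
\]
The leapfrog distance of \cite{jtv} is $\LF=\LF_2$. For general $p$ it is also called the sample Fermat distance.

Given $X=\{\a_1,\ldots,\a_n\}$, put $D_{ij}=\LF_p(\a_i,\a_j)^2$ and $G_{ij}=D_{ij}-D_{i1}-D_{1j}$. Let $(\mu_k,\y_k)$ be orthonormal eigenpairs of $G$, ordered by decreasing $|\mu_k|$, and set
\[
\b_i=\big(\sqrt{|\mu_k|}\,\y_k(i)\big)_{k=1,\ldots,L}.
\]
The \emph{pipeline} of \cite{jtv} applies \eqref{eq:son} to these points. In our positive results, $L$ is the number of eigenvalues with $|\mu_k|\ge\tau n$, for a \emph{cutoff} $\tau>0$. Our negative results hold for every $L\ge1$ and every $\lambda>0$.

\section{Worst-case leapfrog distance in $\R^d$}
\label{sec:worst}

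Call a set \emph{$r$-connected} if any two of its points are joined by a chain in the set with hops of length at most $r$. A sample from a distribution with compact connected support is $r_n$-connected with $r_n\to0$ almost surely. The next theorem says how much this implies (see Appendix~\ref{app:worst}).

\begin{theorem}
\label{thm:worst}
Let $\omega(r)$ be the supremum of $\LF_p(x,y)$ over all finite $r$-connected sets $X\subset[0,1]^d$ and all $x,y\in X$. As $r\to0$, with constants depending on $d$ and $p$,
\[
\omega(r)=\begin{cases}
\Theta(r^{p-d}),&p>d,\\
\Theta\big((\log(1/r))^{-d}\big),&p=d,\\
\Theta(1),&p<d.
\end{cases}
\]
\end{theorem}

Thus for $p=2$ and $d\ge3$, connectedness gives no information, and collapse depends on the fine structure of the cluster.

\section{Characterization of the leapfrog distance on a Brownian path}
\label{sec:bm}

In this section $p=2$. Let $B,B'$ be independent standard Brownian motions in $\R^d$, and let
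\[
V(T)=\vol\{z:\ |B_s-B'_t-z|\le1\text{ for some }s,t\in[0,T]\}.
\]
For $d\ge5$, define
\[
v_d=(2\pi)^{-d/2}\lim_{T\to\infty}\frac{\E V(T)}{T^2},
\qquad
\kappa_d=\Big(\frac{d-2}{(d-4)\,v_d}\Big)^{2/(d-4)}.
\]
Lemma~\ref{lem:vol} shows that the limit exists and is positive and finite. Our main theorem is as follows (see Appendix~\ref{app:bm}).

\begin{theorem}
\label{thm:bm}
Let $\a_i=B_{t_i}$ for $i=1,\ldots,n$, where either $t_i=i/n$, or the $t_i$ are i.i.d.\ uniform on $[0,1]$ and independent of $B$. The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $d\le3$, there is $\gamma>0$ such that $\max_{i,j}\LF(\a_i,\a_j)\le n^{-\gamma}$ with probability tending to $1$.
\item[(b)] If $d=4$, then for every fixed $t\in(0,1)$, both $\max_{i,j}\LF(\a_i,\a_j)$ and $\min_{|t_i-t_j|\ge t}\LF(\a_i,\a_j)$ equal
\[
\exp\big(-(1+o(1))\sqrt{\log n}\,\big),
\]
where $o(1)$ tends to $0$ in probability.
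\item[(c)] If $d\ge5$, then in probability
\[
\max_{i,j}\Big|(\log n)^{2/(d-4)}\,\LF(\a_i,\a_j)-\kappa_d\,|t_i-t_j|\Big|\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

By (c), the rescaled leapfrog metric of the unordered point cloud converges to elapsed time. The cluster shrinks along a line segment.

\medskip\noindent
{\bf Remark.} The following heuristic explains the formulas. Suppose that hops of duration up to $m$ allow travel at cost $c$ per unit time. A longer hop helps only if its cost per unit time is some $x<c$. Such hops cover a fraction $q(x)$ of the time per unit of $\log m$, where $q(x)=v_dx^{(d-4)/2}$ for $d\ge5$ and $q(x)=1/(2\log(1/x))$ for $d=4$. This suggests
\begin{equation}
\frac{dc}{d\log m}=-\int_0^cq(x)\,dx,
\label{eq:ode}
\end{equation}
whose solutions have the stated rates. The proof obtains one inequality in \eqref{eq:ode} by building chains, and the other by building dual certificates for the shortest path problem.

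\medskip
The lower bound also has a form that holds for all $n$ and $d$ at once.

\begin{theorem}
\label{thm:unif}
There is an absolute constant $c>0$ such that, for all $d\ge5$ and $n\ge2$, the data set $\{B_{i/n}:0\le i\le n\}$ satisfies
\[
\E\,\LF(B_0,B_1)\ge c\,d\,(\log n)^{-2/(d-4)} .
\]
\end{theorem}

A single hop from $B_0$ to $B_1$ has expected cost $d$. So for all $n\le\exp(e^{d})$, the intermediate points save at most a constant factor in expectation.

\section{Recovery of clusters by sum-of-norms clustering}
\label{sec:rec}

We use the following sufficient condition of Jiang, Vavasis and Zhai \cite{jvz}, in the form given in \cite[Theorem 6]{jtv}.

\begin{theorem}
\label{thm:jvz}
Let $C_1,\ldots,C_K$ partition $\{1,\ldots,n\}$. Suppose that $|\b_i-\b_j|\le\lambda|C_k|$ for all $k$ and all $i,j\in C_k$. Suppose also that for all $k\ne k'$, some $i\in C_k$ and $j\in C_{k'}$ have $|\b_i-\b_j|>2(n-1)\lambda$. Then the clusters of \eqref{eq:son} are exactly $C_1,\ldots,C_K$.
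\end{theorem}

The two theorems below are proved in Appendix~\ref{app:rec}.

\subsection{Recovery of arbitrary connected clusters}

Suppose the $\a_i$ are i.i.d.\ from a distribution on $\R^d$ whose support is compact and has connected components $S_1,\ldots,S_K$, with $K\ge2$. Recovery means that the output consists of the sets $C_k=\{i:\a_i\in S_k\}$.

\begin{theorem}
\label{thm:univ}
If $p\ge d$, then for every such distribution and all sufficiently small constants $\tau,c>0$, the pipeline with cutoff $\tau$ and $\lambda=c/n$ almost surely recovers the clusters for all large $n$.

If $p<d$, there is such a distribution, with $K=2$, for which almost surely, for all large $n$, no choice of $L$ and $\lambda$ recovers the clusters.
\end{theorem}

In particular, the recovery theorem of \cite{jtv} holds in the plane without a density, a volume condition or path-connectedness. In $\R^3$ it does not.

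\subsection{Recovery of parallel trajectories}

Let $p=2$. Consider the two clusters $\{(B_{i/n},0)\}_{i=1}^n$ and $\{(B_{i/n},\delta)\}_{i=1}^n$ in $\R^{d}\times\R$, where the gap $\delta>0$ may depend on $n$. Say that the pipeline \emph{succeeds} if it recovers them with $\tau=\delta^4/8$ and $\lambda=\delta^2/(4n)$. Say that it \emph{fails} if no choice of $L$ and $\lambda$ recovers them.

\begin{theorem}
\label{thm:twin}
Each of the following holds with probability tending to $1$.
\begin{enumerate}
\item[(a)] For $d\le3$, the pipeline succeeds if $\delta^2\ge100n^{-\gamma}$.
\item[(b)] For $d=4$ and fixed $\epsilon>0$, it succeeds if $\delta^2\ge e^{-(1-\epsilon)\sqrt{\log n}}$ and fails if $\delta^2\le e^{-(1+\epsilon)\sqrt{\log n}}$.
\item[(c)] For $d\ge5$ and $\epsilon_n=\kappa_d(\log n)^{-2/(d-4)}$, it succeeds if $\delta^2\ge101\epsilon_n$ and fails if $\delta^2\le10^{-4}\epsilon_n$.
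\end{enumerate}
\end{theorem}

The required sample size is therefore $\delta^{-O(1)}$ for $d\le3$, $\exp((4+o(1))\log^2(1/\delta))$ for $d=4$, and $\exp(\Theta(\delta^{-(d-4)}))$ for $d\ge5$. The difficulty is caused by the exponent $2$ and not by the data. For any $p>2$, consecutive hops cost $n^{1-p/2+o(1)}$ in total, so by Lemma~\ref{lem:success} polynomially many samples suffice in every fixed dimension.

\section{Conclusion and future direction}
\label{sec:conc}

Squared hop costs collapse every connected cluster only up to dimension two. They collapse Brownian clusters in every dimension, but at a polynomial rate only up to dimension three. An exponent $p\ge d$ removes the first restriction, and any $p>2$ removes the second.

Several questions remain. We have not determined the best exponent $\gamma$ for $d=2,3$. For $d=4$ we identify only the leading term of the logarithm of the distance. Our proofs use Brownian scaling, and it would be useful to extend them to general random walks and diffusions.

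\appendix

\section{Proof of the worst-case bounds (Theorem \ref{thm:worst})}
\label{app:worst}

Here $c,C$ denote positive constants depending only on $d$ and $p$, and $r\le1/2$.

\subsection{Upper bounds}

The case $p<d$ follows from a single hop. For $p>d$, partition $[0,1]^d$ into $O(r^{-d})$ cubes of side at most $r$. Follow a chain with hops at most $r$, and on entering a cube jump to the last point of the chain in that cube. This uses $O(r^{-d})$ hops of length $O(r)$.

Now let $p=d$, so that $d\ge2$. Fix $x,y\in X$ and put $\rho(z)=\dist(z,X)$. Let $\psi(z)$ be the infimum of $\int\rho^{d-1}\,ds$ over curves from $x$ to $z$, and let $\Psi=\psi(y)$. For $d=2$ this is the nearest neighbor metric of \cite{cms}. We have $|\nabla\psi|\le\rho^{d-1}$ almost everywhere, and
\begin{equation}
|\psi(z)-\psi(x')|\le|z-x'|^d\qquad(x'\in X,\ z\in\R^d).
\label{eq:psi}
\end{equation}

We first check that $\LF_d(x,y)\le6^d\Psi$. Put $\rho_\epsilon=\max(\rho,\epsilon)$. On a curve from $x$ to $y$, mark points $z_0=x,z_1,\ldots$, advancing by arclength $\rho_\epsilon(z_i)/2$ for as long as possible. The nearest data points to $z_i$ and $z_{i+1}$ are at most $3\rho_\epsilon(z_i)$ apart. The integral of $\rho_\epsilon^{d-1}$ between $z_i$ and $z_{i+1}$ is at least $(\rho_\epsilon(z_i)/2)^d$. The last mark satisfies $\rho(z_i)\le|z_i-y|<\rho_\epsilon(z_i)/2$, so its nearest data point is within $\epsilon$ of $y$. Summing and letting $\epsilon\to0$ proves the claim.

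It remains to bound $\Psi$, and we may assume $\Psi>10r^{d/2}$. By \eqref{eq:psi} and $r$-connectedness, for each $t\in[0,\Psi]$ there is a data point whose $\psi$-value is within $r^d$ of $t$. Let $\nu$ be the law of such a point when $t$ is uniform. For $a>0$, define
\[
H(z,a)=\max_{\emptyset\ne E\subseteq X}\ \nu(E)^{1-1/d}\Big(a+\max_{x'\in E}|z-x'|\Big)^{1-d}.
\]
This function is locally Lipschitz, and $H(z',a)\ge H(z,a+|z-z'|)$. Hence $|\nabla_zH|\le-\partial_aH$ almost everywhere. Also $H_0(z):=\sup_aH(z,a)$ is at most a constant times the $(1-1/d)$th power of the Hardy--Littlewood maximal function of $\nu$. The weak $(1,1)$ inequality gives $\int_QH_0\le C$ for $Q=[-2,3]^d$.

Fix $a\in[r,\sqrt r]$. For $1\le j\le\Psi/(10a^d)$, let $t_j=(10j-5)a^d$ and $E_j=\{x'\in X:|\psi(x')-t_j|\le2a^d\}$. Then $\nu(E_j)\ge a^d/\Psi$. With $\chi(s)=\min(1,(1-s)_+)$, put
\[
\phi_j=\chi\big(|\psi-t_j|/a^d-3\big)\,\chi(\rho/a-1).
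\]
These functions have disjoint supports inside $\{\rho\le2a\}\subset Q$, and $|\nabla\phi_j|\le2\rho^{d-1}a^{-d}$. By \eqref{eq:psi}, $\phi_j=1$ within distance $a$ of $E_j$. Therefore
\[
\int(H\phi_j)^{d/(d-1)}dz\ge(2a)^{-d}\int\nu\{x'\in E_j:|z-x'|\le a\}\,dz=c\,\nu(E_j).
\]
Apply the Sobolev inequality $\|F\|_{d/(d-1)}\le C\|\nabla F\|_1$ to each $H\phi_j$, and sum over the at least $\Psi/(20a^d)$ values of $j$. For almost every $a$ this gives
\[
\frac{c\,\Psi^{1/d}}{a}\le\int_Q\Big(-\partial_aH+2H_0\,\rho^{d-1}a^{-d}\,\one_{\rho\le2a}\Big)dz .
\]
Integrate over $a\in[r,\sqrt r]$, using $\int_{\rho/2}^\infty\rho^{d-1}a^{-d}da\le C$. The result is $\Psi^{1/d}\log(1/r)\le C\int_QH_0\le C$, as required.

\subsection{Lower bounds}
\label{app:peano}

We build $\sqrt d$-connected compact sets $W_k\subset[0,s_k]^d$ and functions $u_k:W_k\to[0,3^{dk}]$ with
\begin{equation}
|u_k(x)-u_k(y)|\le|x-y|^p .
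\label{eq:holder}
\end{equation}
The set $W_k$ contains the origin, where $u_k=0$, and the opposite corner, where $u_k=3^{dk}$. Call these its entry and exit. Start with $s_0=1$ and let $W_0$ consist of these two corners.

To form $W_{k+1}$, arrange $3^d$ cubes of side $s_k$ in a grid with gaps $g=3^{d(k+1)/p}$, so that $s_{k+1}=3s_k+2g$. Index them by $a\in\{0,1,2\}^d$ and order them as in Peano's curve: lower coordinates vary faster, and $a_i$ increases when $\sum_{j>i}a_j$ is even and decreases otherwise. In cube $a$, place a copy of $W_k$, reflected in coordinate $i$ exactly when $\sum_{j\ne i}a_j$ is odd. The exit of each copy then directly faces the entry of the next, and we join them by a segment. Let $u_{k+1}$ equal $u_k+(j-1)3^{dk}$ on the $j$th copy, and extend it as a constant along each segment.

Consider one copy together with its attached segments. Projection onto its cube preserves $u_{k+1}$ and does not increase distances, so \eqref{eq:holder} holds on this set. Two points that lie in no common set of this kind are at distance at least $g$, and $g^p$ is the whole range of $u_{k+1}$. This completes the induction.

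Rescale $W_k$ to the unit cube and take a sufficiently dense finite subset. It is $(\sqrt d/s_k)$-connected, and by \eqref{eq:holder} its entry and exit are at $\LF_p$-distance at least $3^{dk}/s_k^p$. Now
\[
s_k=3^k\Big(1+2\sum_{j=1}^k3^{j(d/p-1)}\Big)
\]
has order $3^k$, $k3^k$ or $3^{kd/p}$ according as $p>d$, $p=d$ or $p<d$. Taking the least $k$ with $\sqrt d/s_k\le r$ gives the three lower bounds. \qed

\section{Derivation of the Brownian asymptotics}
\label{app:bm}

Here $B$ is indexed by $\R$, $\|\cdot\|_2$ is the $L^2(\P)$ norm, and $C$ denotes constants depending only on $d$. We first work with integer sampling times and rescale at the end. For $d\ge4$ and $0<x,c\le1/2$, put
\[
\alpha=\frac{d-4}2,\qquad
q(x)=\begin{cases}v_dx^\alpha,&d\ge5,\\[2pt] \dfrac1{2\log(1/x)},&d=4,\end{cases}
\qquad
\Phi(c)=(\alpha+1)\int_c^{1/2}\frac{dx}{x\,q(x)} .
\]
The function $q$ is increasing. As $c\to0$, we have $q(tc)\sim t^\alpha q(c)$ for fixed $t$, and
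\begin{equation}
\int_0^cq\sim\frac{c\,q(c)}{\alpha+1},\qquad
\Phi(c)\sim\begin{cases}(\kappa_d/c)^\alpha,&d\ge5,\\ \log^2(1/c),&d=4.\end{cases}
\label{eq:Phi}
\end{equation}
The goal is to show that the cost $c$ per unit time on $n$ points satisfies $\Phi(c)\sim\log n$.

\subsection{Near-intersections}

For $d=4$, the next lemma is a variant of known capacity estimates for the Wiener sausage \cite{ass}. We prove the form that we need.

\begin{lemma}
\label{lem:vol}
For $d\ge5$, $\E V(T)/T^2$ has a positive finite limit. For $d=4$, $\E V(T)\sim2\pi^2T^2/\log T$. In both cases $\|\E[V(T)\mid B]\|_2\le C\,\E V(T)$ for large $T$.
\end{lemma}

\begin{proof}
By monotonicity we may take $T$ to be an integer. Splitting both time ranges into $k$ parts bounds $V(kT)$ by a sum of $k^2$ copies of $V(T)$. Also, $V(1)$ has all moments. Hence $\E V(T)/T^2$ converges to its infimum, and $\|V(T)\|_2\le CT^2$.

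Let $d\ge5$ and $F(z)=\int_0^T\!\int_0^T\one\{|B_s-B'_t-z|\le1\}\,ds\,dt$. Then $\int F$ is $T^2$ times the volume of the unit ball, while
\[
\E\int F^2\le CT^2\int_0^\infty\!\!\int_0^\infty(1+s+t)^{-d/2}\,ds\,dt\le CT^2 .
\]
Cauchy--Schwarz gives $\E V(T)\ge T^2/C$, which settles this case.

Let $d=4$ and fix a small $\zeta>0$. Write $p_t$ for the density of $B_t$ and $\phi$ for the uniform density on the unit ball. Put
\[
\Gamma(z)=\int_0^\infty p_t(z)\,dt=\frac1{2\pi^2|z|^2},\quad
\Gamma_T=\int_0^{\zeta T}p_t\,dt,\quad
f(y)=\int_0^T\phi(y-B_s)\,ds,\quad
\Lambda=\frac{\log T}{2\pi^2}.
\]
Note that $\E\Gamma(B_t)=1/(4\pi^2|t|)$. Let $S_j$ be the closed $1$-neighborhood of $B[j-1,j]$. Call $j$ \emph{good} if $\Gamma_T*f\ge(1-6\zeta)\Lambda$ on $S_j$.

\emph{Most indices are good.} Choose a Lipschitz function $\psi$ with compact support in $\R^4\setminus\{0\}$ such that $0\le\psi\le(1-\zeta)\Gamma$ and $\E\psi(B_1)\ge(1-2\zeta)/(4\pi^2)$. For large $T$,
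\[
(\Gamma_T*\phi)(z+y)\ge t^{-1}\psi(z/\sqrt t)\qquad\text{whenever }|y|\le\log T,\quad T^\zeta\le t\le T^{1-\zeta}.
\]
Indeed, the right side vanishes unless $|z|$ has order $\sqrt t$, and then $\log T\ll|z|\ll\sqrt T$.

With $t=e^v$, the integral of $t^{-1}\psi(B_t/\sqrt t)$ over this range becomes $\int\psi(Z_v)\,dv$ over an interval of length $(1-2\zeta)\log T$. Here $Z$ is a stationary Gaussian process with covariance $e^{-|v-v'|/2}I$, whose covariance operator on $L^2$ has norm at most $4$. The integral is an $O(\sqrt{\log T})$-Lipschitz function of $Z\in L^2$. By Gaussian concentration, it is at least $(1-6\zeta)\Lambda/2$ except with probability polynomially small in $T$.

Apply this on both sides of time $j$. The set $S_j$ lies within $\log T$ of $B_j$ except with superpolynomially small probability. So for some $\gamma'>0$, every $j\in[T^{1-\zeta},T-T^{1-\zeta}]$ is good with probability at least $1-T^{-\gamma'}$.

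\emph{Upper bound.} Condition on $B$. By the strong Markov property,
\[
(1-6\zeta)\Lambda\ \P[z+B'\text{ hits a good }S_j\text{ by time }T]\le\E\int_0^{(1+\zeta)T}f(z+B'_t)\,dt .
\]
Integrating over $z$ shows that good indices contribute at most $(1+\zeta)T^2/((1-6\zeta)\Lambda)$ to $\E[V(T)\mid B]$. Each other index contributes at most a sum of $T$ copies of $V(1)$ to $V(T)$. By H\"older's inequality, their total has $L^2$ norm $O(T^{2-\zeta}+T^{2-\gamma'/4})=o(T^2/\Lambda)$. As $\zeta$ is arbitrary, $\|\E[V(T)\mid B]\|_2\le(1+o(1))T^2/\Lambda$.

\emph{Lower bound.} Let $U(s)=\max_{|y|\le1}(\Gamma*f)(B_s+y)$. Since
\[
\max_{|y|\le1}(\Gamma*\phi)(z+y)\le\min\big(C,\ \Gamma(z)+C|z|^{-3}\big),
\]
we have $\E U(s)\le\Lambda+C$. Most indices are good for every $\zeta$, so it follows that $U(s)/\Lambda\to1$ in probability for $s$ uniform in $[0,T]$. Thus $E=\{s:U(s)\le(1+\zeta)\Lambda\}$ has expected length $(1-o(1))T$.

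Put $f_E(y)=\int_E\phi(y-B_s)\,ds$. On its support, $\Gamma*f_E\le(1+\zeta)\Lambda$. Given $B$, the strong Markov property yields
\[
\E\int_0^Tf_E(z+B'_t)\,dt\le(1+\zeta)\Lambda\ \P[z+B'\text{ hits the support of }f_E\text{ by time }T].
\]
Integrating over $z$ gives $T|E|\le(1+\zeta)\Lambda\,\E[V(T)\mid B]$. Hence $\E V(T)\ge(1-o(1))T^2/\Lambda$.
\end{proof}

For time intervals $I,I'$, put $R(I,I')=\dist(B[I],B[I'])^2$. A hop between times $s<u$ has \emph{duration} $u-s$. It is \emph{$x$-cheap} if $|B_u-B_s|^2\le x(u-s)$.

\begin{lemma}
\label{lem:hit}
Let $d\ge4$ and $x\to0$.
\begin{enumerate}
\item[(a)] If $I,I'$ have length $\theta$ and are separated by a gap of length $g$, with $\theta/g$ fixed, then
\[
(1-C\theta/g-o(1))\,(\theta/g)^2q(x)\le\P[R(I,I')\le xg]\le(1+o(1))\,(\theta/g)^2q(x).
\]
\item[(b)] Uniformly in $0<m<m'$, the probability that some $x$-cheap hop with $s\le0\le u$ has duration in $[m,m']$ is at most $(1+o(1))\,q(x)\lceil\log(m'/m)\rceil$.
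\end{enumerate}
\end{lemma}

\begin{proof}
(a) By scaling, take $g=1$. The event says that the increment of $B$ across the gap lies in a set $\mathcal V$ determined by the increments inside $I$ and $I'$. The volume of $\mathcal V$ is distributed as $x^{d/2}V(\theta/x)$. By Lemma~\ref{lem:vol}, its mean is asymptotic to $(2\pi)^{d/2}\theta^2q(x)$.

The increment across the gap is independent of $\mathcal V$. Its density lies between $(2\pi)^{-d/2}(1-|z|^2/2)$ and $(2\pi)^{-d/2}$. On $\mathcal V$ we have $|z|^2\le3(x+O^2+O'^2)$, where $O,O'$ are the diameters of $B[I],B[I']$. Conditioning on one path and applying Cauchy--Schwarz with Lemma~\ref{lem:vol} gives $\E[O^2\vol\mathcal V]\le C\theta\,\E\vol\mathcal V$, and likewise for $O'$. Both bounds follow.

(b) By scaling and a union bound, it suffices to treat $[m,m']=[1,e]$. Fix $\theta\le1/4$. The hop has $s\in I=[-(i+1)\theta,-i\theta]$ and $u\in I'=[j\theta,(j+1)\theta]$ for some $i,j\ge0$. Their gap $g=(i+j)\theta$ lies in $[1-2\theta,e]$, and $R(I,I')\le xg/(1-2\theta)$. The sum of $(\theta/g)^2$ over these pairs tends to $\int_1^edg/g=1$ as $\theta\to0$. Apply (a), and then let $\theta\to0$.
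\end{proof}

\subsection{Upper bound: construction of cheap chains}

We first study a model in which the small scales are replaced by a fixed toll. Take the complete graph on $\{1,\ldots,N\}$. Each vertex costs $c$, and the edge $ij$ costs $R([i-1,i],[j-1,j])$. Let $T_c(N)$ be the least cost of a path from $1$ to $N$. Edges between consecutive vertices are free, so $T_c(N)\le cN$.

\begin{lemma}
\label{lem:toll}
Let $d\ge4$ and $\xi\in(0,1)$. There is $\eta\in(0,\xi)$ such that, for all sufficiently small $c$ and $N=\lceil e^{\eta/q(c)}\rceil$,
\[
\E\,T_c(N)\le cN\Big(1-\frac{(1-\xi)\eta}{\alpha+1}\Big).
\]
\end{lemma}

\begin{proof}
Fix a large integer $M$ and a small $\eta$. All $o(1)$ terms refer to $c\to0$.

\emph{Candidate shortcuts.} Put $\theta_j=(2M^M)^j$, and let $J$ be the largest integer with $\theta_J\le N/M$. At each level $j=0,\ldots,J-1$, divide time into cells $[i\theta,(i+1)\theta]$ with $\theta=\theta_j$. The last part of a cell, of length $\theta/M$, is its \emph{spacer}. The rest is its \emph{box}.

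A \emph{candidate} is a pair of boxes $I,I'$ from cells $i$ and $i+k$ of one level, both cells inside $[0,N]$, with $M\le k\le M^M$. Its gap is $g=(k-1+1/M)\theta$. Its \emph{core} is $[(i+2)\theta,(i+k-1)\theta]$, which is at distance at least $\theta$ from both boxes. The candidate is \emph{open} if $R=R(I,I')\le cg$, and its \emph{gain} is $(cg-R)_+$.

By Lemma~\ref{lem:hit}(a), a candidate is open with probability between $q(c)/(2k^2)$ and $2q(c)/k^2$. By the same lemma and \eqref{eq:Phi}, its expected gain is
\[
g\int_0^c\P[R\le xg]\,dx\ge(1-C/M-o(1))\,\frac\theta k\cdot\frac{c\,q(c)}{\alpha+1}.
\]
For each level and each $k$, the number of candidates lies between $(1-1/M)N/\theta$ and $N/\theta$. Moreover,
\begin{equation}
q(c)\,J\sum_{k=M}^{M^M}\frac1k=(1+O(1/M)+o(1))\,\eta .
\label{eq:count}
\end{equation}
Therefore
\begin{equation}
\E\sum\text{gain}\ge(1-C/M-o(1))\frac{\eta cN}{\alpha+1},
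\qquad
\E\sum_{\text{open}}cg\le C\eta cN .
\label{eq:gain}
\end{equation}

\emph{Conflicts.} Discard an open candidate if its core meets the core of another open candidate of the same or a higher level. We claim that, given that a candidate is open, it is discarded with probability at most $C\eta+o(1)$.

First take a competitor of a higher level, with parameters $\theta',k',g'$. The first candidate spans an interval of length at most $\theta'$, which therefore lies in the competitor's gap. Condition on the increments in that interval. The rest of the gap has length at least $g'/2$, so the density bound in the proof of Lemma~\ref{lem:hit}(a) shows that the competitor is open with conditional probability at most $Cq(c)/k'^2$. There are at most $k'$ competitors for each level and each $k'$. By \eqref{eq:count}, they contribute at most $C\eta$.

The number of competitors of the same level is bounded in terms of $M$. Fix one, scale so that $\theta=1$, and condition on all increments inside the boxes of this level. Each of the two candidates is open when the sum of the spacer increments in its gap lies in a translate of its set $\mathcal V$. The two gaps contain different nonempty sets of spacers. So the two sums have a joint density bounded in terms of $M$, and both candidates are open with probability $O_M(\E[\vol\mathcal V\,\vol\mathcal V'])$. They share at most one box. Conditioning on that box, if there is one, and using Lemma~\ref{lem:vol} bounds this by $O_M(q(c)^2)=o(q(c))$. The claim follows.

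\emph{The path.} The surviving candidates have disjoint cores. Walk from $1$ to $N$ through consecutive vertices, with the following change at each surviving core. On reaching its left end, walk back to the time in $I$ that attains $R$. Jump to the corresponding time in $I'$, and walk back to the right end of the core. This saves at least $cg-R-Cc\theta$, which is at least the gain minus $Ccg/M$. Removing loops can only lower the cost. By \eqref{eq:gain} and the claim, the expected total saving is at least
\[
(1-C/M-C\eta-o(1))\,\frac{\eta cN}{\alpha+1}.
\]
Choose $M$ large and $\eta$ small.
\end{proof}

Let $\ell_m$ be $\LF(B_0,B_m)$ in the data set $\{B_0,B_1,\ldots,B_m\}$, and let $\Delta_m$ be the leapfrog diameter of that set. If $A$ blocks of length $m$ are concatenated, the diameter is at most the sum of the block diameters. It is also at most the sum of the end-to-end distances plus twice the largest block diameter. Since the blocks are independent,
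\begin{equation}
\|\Delta_{Am}\|_2\le A\|\Delta_m\|_2,\qquad
\|\Delta_{Am}\|_2\le A\,\E\ell_m+3\sqrt A\,\|\Delta_m\|_2 .
\label{eq:concat}
\end{equation}

\begin{lemma}
\label{lem:renorm}
Let $d\ge1$. For every $c>0$, there is $m\ge c^{-2}$ with $\|\Delta_m\|_2\le cm$.

Moreover, for every $\zeta\in(0,1)$ there are an integer $A\ge2$ and $c_0>0$ with the following property. If $c\le c_0$, $m\ge c^{-2}$ and $\|\Delta_m\|_2\le cm$, then for every $N$ the number $m'=A^2Nm$ satisfies
\[
\|\Delta_{m'}\|_2\le\big(\E\,T_c(N)/N+\zeta c\big)\,m' .
\]
\end{lemma}

\begin{proof}
By Kingman's subadditive ergodic theorem, $\ell_m/m$ converges in $L^1$ to a constant. This constant is zero, because $\ell_m\le|B_m|^2$ and $\P[|B_m|^2\le xm]$ is positive and independent of $m$ for every $x>0$. The first assertion now follows from \eqref{eq:concat}.

For the second, put $h=Am$ and divide $[0,Nh]$ into $N$ blocks of length $h$. Let $Y_i$ be the sum of the leapfrog diameters of the $A$ sub-blocks of length $m$ in block $i$. Then $\E Y_i\le ch$, and the variance bound gives $\E(Y_i-ch)_+\le ch/\sqrt A$. Let $O_i$ be the supremum of $|B_t-B_{\lfloor t\rfloor}|$ over block $i$, so that $\E O_i^2\le C\log h$.

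Take a simple optimal path for $T_c(N)$, computed from the Brownian motion $B_{ht}/\sqrt h$. Turn each of its edges into a hop by rounding both times down. Inside each visited block $i$, travel at cost at most $Y_i$. Using $(a+b)^2\le(1+\zeta/4)a^2+5b^2/\zeta$, we obtain
\[
\ell_{Nh}\le(1+\zeta/4)\,h\,T_c(N)+\sum_{i=1}^N(Y_i-ch)_++\frac C\zeta\sum_{i=1}^NO_i^2 .
\]
Here $ch\ge\sqrt h$ and $h\ge c^{-2}$. So for large $A$ and small $c_0$, we get $\E\ell_{Nh}\le h\,\E T_c(N)+\zeta cNh/2$. Finally, apply the second inequality in \eqref{eq:concat} to $A$ blocks of length $Nh$, with $\|\Delta_{Nh}\|_2\le cNh$ and $3/\sqrt A\le\zeta/2$.
\end{proof}

\subsection{Lower bound: construction of certificates}

A hop between integer times $s<u$ \emph{covers} the indices $s<i\le u$. An \emph{$(m,c)$-certificate} is a family of nonnegative weights $w(i)$, $i\in\mathbb Z$, where $w(i)$ is a fixed function of $(B_{i+t}-B_i)_{|t|\le2m}$, such that:
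\begin{enumerate}
\item[(i)] $\sum_{s<i\le u}w(i)\le|B_u-B_s|^2$ for all integers $s<u\le s+m$;
\item[(ii)] any $m$ consecutive weights sum to at most $2cm$;
\item[(iii)] $\E w(i)=c$.
\end{enumerate}
A chain from time $s$ to time $u$ covers every index in between. So in $\{B_0,\ldots,B_n\}$ with $n\le m$,
\begin{equation}
\LF(B_s,B_u)\ge\sum_{s<i\le u}w(i).
\label{eq:dual}
\end{equation}
By (ii), $w$ has average at most $4c$ on every interval of length at least $m$. By (ii) and the finite range of dependence, a sum of $l\ge m$ consecutive weights has standard deviation at most $Cc\sqrt{lm}$.

We also use the following observation. Let nonnegative weights $w$ and a set $Z\subseteq\mathbb Z$ be jointly stationary. Suppose that $Z$ is a union of intervals of length at least $l$, and that $w$ has average at most $\bar c$ on every interval of length at least $l$. Then
\begin{equation}
\E[w(0)\one_{0\in Z}]\le\bar c\ \P[0\in Z].
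\label{eq:avg}
\end{equation}
To see this, sum over the components of $Z\cap[1,n]$, of which at most two are shorter than $l$. Then take expectations, divide by $n$, and let $n\to\infty$.

\begin{lemma}
\label{lem:cert}
Let $d\ge4$. There is a constant $C_0$ such that the following holds for every sufficiently small $\xi>0$ and all $c\le c_0(\xi)$. Every $(m,c)$-certificate $w$ dominates an $(m',c')$-certificate $w'\le w$, where
\[
m'=m\lceil e^{\xi/q(c)}\rceil,\qquad c'=c\Big(1-\frac{\xi}{\alpha+1}-C_0\xi^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\zeta=\xi^2$. Let $A\ge2/\zeta$ be a large integer depending on $\xi$, and put $h=A^2m$. For small $c$ we have $m'>Ah$. We reduce $w$ in three steps.

\emph{Heavy windows.} Let $Z_1$ be the union of all intervals of $h$ indices on which $w$ has average above $(1+\zeta)c$. Split $(-h,h]$ into $2A$ pieces of length $Am$, with weights $S_1,\ldots,S_{2A}$. An interval of $h$ indices containing $0$ meets at most $A+1$ pieces, so its weight is at most
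\[
(1+1/A)ch+\sum_j(S_j-cAm)_+ .
\]
The last sum has mean at most $Cch/\sqrt A$. By Markov's inequality, $\P[0\in Z_1]\le\zeta$ if $A$ is large. Set the weights on $Z_1$ to zero. Every interval of length at least $Ah$ now has average at most $(1+1/A)(1+\zeta)c\le\bar c:=(1+2\zeta)c$.

\emph{Intermediate hops.} Let $Z_2$ be the set of indices covered by $4c$-cheap hops with duration in $[m,Ah]$. By Lemma~\ref{lem:hit}(b), $\P[0\in Z_2]\le\zeta$ for small $c$. Set the weights on $Z_2$ to zero too, and call the result $\tilde w$. Then (i) holds up to duration $Ah$: the cheap hops in this range carry no weight, and the others carry at most $4c(u-s)$. By \eqref{eq:avg}, $\E\tilde w(0)\ge c-8\zeta c$.

\emph{Long hops.} Let $\rho(i)$ be the least value of $|B_u-B_s|^2/(u-s)$ over hops that cover $i$ and have duration in $[Ah,m']$. Put $w'(i)=\tilde w(i)\min(1,\rho(i)/\bar c)$. Every such hop satisfies
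\[
\sum_{s<i\le u}w'(i)\le\frac{|B_u-B_s|^2}{\bar c\,(u-s)}\sum_{s<i\le u}\tilde w(i)\le|B_u-B_s|^2 ,
\]
so (i) holds up to duration $m'$. The set $\{i:\rho(i)\le x\}$ is a union of intervals of length at least $Ah$. By \eqref{eq:avg}, Lemma~\ref{lem:hit}(b) and \eqref{eq:Phi},
\begin{align*}
\E[\tilde w(0)-w'(0)]&=\frac1{\bar c}\int_0^{\bar c}\E[\tilde w(0)\one_{\rho(0)\le x}]\,dx\le\int_0^{\bar c}\P[\rho(0)\le x]\,dx\\
&\le(1+o(1))\,\frac{\xi}{q(c)}\cdot\frac{\bar c\,q(\bar c)}{\alpha+1}\le(1+C\zeta)\frac{\xi c}{\alpha+1}
\end{align*}
for small $c$. Thus $\E w'(0)\ge c'$ for a suitable $C_0$. Multiply $w'$ by a constant at most $1$ to obtain equality. Property (ii) holds because $\bar c\le2c'$. Finally, $w'(i)$ depends only on increments within $\max(m',h+2m)\le2m'$ of $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bm}}

We first consider the data set $\{B_0,\ldots,B_n\}$. Let $d\ge4$ and fix a small $\xi>0$.

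\emph{Upper bound.} Take $\eta$ from Lemma~\ref{lem:toll}, and apply Lemma~\ref{lem:renorm} repeatedly with $\zeta=\xi\eta/(\alpha+1)$. This yields sequences $c_k,m_k$ with $\|\Delta_{m_k}\|_2\le c_km_k$ and
\[
c_{k+1}=c_k\Big(1-\frac{(1-2\xi)\eta}{\alpha+1}\Big),\qquad
\log\frac{m_{k+1}}{m_k}=\frac\eta{q(c_k)}+O_\xi(1).
\]
The condition $m_k\ge c_k^{-2}$ persists, since $m_{k+1}\ge4m_k$ and $c_{k+1}\ge c_k/2$. As $q$ is increasing, $\Phi(c_{k+1})-\Phi(c_k)\ge(1-2\xi)\eta/q(c_k)$. Summing gives $\Phi(c_k)\ge(1-3\xi)\log m_k$ for large $k$.

For $m_k\le n<m_{k+1}$, put $c^+=c_{k-1}$. By \eqref{eq:Phi}, $\Phi(c^+)\ge(1-C\xi)\Phi(c_{k+1})\ge(1-C\xi)\log n$ for large $n$. Cover $[0,n]$ by consecutive blocks of length $m_{k-1}=o(n)$, letting the last one overlap its predecessor. Then $\LF(B_s,B_u)$ is at most the sum of the diameters of the blocks meeting $[s,u]$. Apply Chebyshev's inequality to these sums for a fixed fine grid of values of $s/n,u/n$, and use their monotonicity in $[s,u]$. With probability tending to $1$,
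\begin{equation}
\LF(B_s,B_u)\le c^+(u-s+\xi n)\qquad\text{for all }0\le s<u\le n .
\label{eq:up}
\end{equation}

\emph{Lower bound.} For small $c$, the multiple of $\one\{|B_i-B_{i-1}|^2\ge2c\}$ that has mean $c$ is a $(1,c)$-certificate. Iterating Lemma~\ref{lem:cert} gives new sequences $c_k,m_k$ and decreasing $(m_k,c_k)$-certificates $w_k$. They satisfy
\[
\Phi(c_{k+1})-\Phi(c_k)\le\frac{(\alpha+1)\log(c_k/c_{k+1})}{q(c_{k+1})}\le(1+C\xi)\log\frac{m_{k+1}}{m_k}.
\]
For $m_{k-1}<n\le m_k$, put $c^-=c_{k-2}$. Then $\Phi(c^-)\le(1+C\xi)\log n$ for large $n$.

Since $m_{k-2}=o(n)$, the variance bound and monotonicity give $\sum_{s<i\le u}w_{k-2}(i)=c^-(u-s+o(n))$ in probability, uniformly in $s,u$. Also $\sum_{i=1}^n(w_{k-2}-w_k)(i)$ has mean at most $C\xi c^-n$. By Markov's inequality and \eqref{eq:dual}, with probability at least $1-C\sqrt\xi-o(1)$,
\begin{equation}
\LF(B_s,B_u)\ge c^-(u-s-2\sqrt\xi\,n)\qquad\text{for all }0\le s<u\le n .
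\label{eq:low}
\end{equation}
Brownian scaling divides all distances by $n$. Letting $\xi\to0$ in \eqref{eq:up} and \eqref{eq:low}, and inverting $\Phi$ by \eqref{eq:Phi}, proves (b) and (c) for the grid $\{i/n:0\le i\le n\}$.

\emph{Dimensions $d\le3$.} Here $B[0,1]$ meets $B[2,3]$ with some probability $\pi_0>0$ \cite{dek}. So $\E T_c(3)\le(3-\pi_0)c$. With $N=3$ and $\zeta=\pi_0/6$, each use of Lemma~\ref{lem:renorm} multiplies $c$ by $1-\pi_0/6$ and $m$ by a constant. Covering $[0,n]$ by blocks gives $\|\Delta_n\|_2\le Cn^{1-\gamma'}$ for some $\gamma'>0$. This proves (a) for the grid.

\emph{Change of sampling times.} Suppose a map $F:X\to Y$ between finite sets moves each point by at most $r$. An optimal chain in $X$ has fewer than $|X|$ hops, so Minkowski's inequality gives
\[
\sqrt{\LF^Y(Fx,Fx')}\le\sqrt{\LF^X(x,x')}+2r\sqrt{|X|},
\]
where superscripts indicate the data set. The gaps between the $t_i$ are at most $n^{-1+o(1)}$ with probability tending to $1$, and $B$ is H\"older continuous of every order below $1/2$.

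Let $F$ round to the nearest available time. For the upper bound, take $Y$ to be the sample, and $X$ to be the grid of size $\lceil n^{1-\xi}\rceil$ together with $\a_i,\a_j$. For the lower bound, take $X$ to be the sample and $Y$ the grid of size $\lceil n^{1+\xi}\rceil$. In both cases $r\sqrt{|X|}\le n^{-\xi/2+o(1)}$. This proves (a) with a smaller $\gamma$. For $d\ge4$ the error is negligible, and letting $\xi\to0$ proves (b) and (c). \qed

\subsection{Proof of Theorem \ref{thm:unif}}

In this proof $C$ is absolute. Use the decomposition from Lemma~\ref{lem:hit}(b), now with $\theta=x/d\le1/4$. There are at most $C\theta^{-2}$ pairs $I,I'$, each with gap at least $1/2$. An $x$-cheap hop of duration at most $e$ forces the increment across the gap into a ball of radius $\sqrt{ex}+O+O'$. By Doob's inequality, $O$ and $O'$ have $L^d$ norm at most $C\sqrt{\theta d}=C\sqrt x$. The unit ball has volume at most $(C/d)^{d/2}$. Hence each pair has probability at most $(C\theta)^{d/2}$.

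Since $d\le10\alpha$, the total is at most $(C_1\theta)^\alpha$ for an absolute $C_1\ge4$. Choose $\theta=C_1^{-1}(4\log n)^{-1/\alpha}$. Each index is then covered by an $x$-cheap hop of duration in $[1,n]$ with probability at most $\lceil\log n\rceil/(4\log n)\le1/2$. Any chain from $B_0$ to $B_n$ pays at least $x$ for each index not so covered. Thus $\E\ell_n/n\ge d\theta/2$, and $4^{-1/\alpha}\ge1/16$ completes the proof. \qed

\section{Derivation of recovery results}
\label{app:rec}

\subsection{Conditions for success and failure}

For disjoint nonempty index sets $U,U'$, let $\v=\v(U,U')=\one_U/|U|-\one_{U'}/|U'|$. Its entries sum to zero, so $\v^TG\v=\v^TD\v$ and $(G\v)_i=(D\v)_i-(D\v)_1$. The means of the embedded points satisfy
\begin{equation}
|\bar\b_U-\bar\b_{U'}|^2=\sum_{k\le L}|\mu_k|\,(\y_k^T\v)^2 .
\label{eq:means}
\end{equation}

\begin{lemma}
\label{lem:success}
Suppose every $C_k$ has at least $\beta n$ points. Suppose that $\LF_p$ is at most $\eta$ within clusters, at least $\sigma\ge2\eta$ between clusters, and at most $\Delta$ overall. If $0<\tau\le\beta\sigma^2/4$ and $4\Delta\eta/(\beta\sqrt\tau)\le n\lambda\le\sigma/2$, then the pipeline recovers the clusters.
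\end{lemma}

\begin{proof}
If $i,j$ are in one cluster, columns $i$ and $j$ of $G$ differ by at most $4\Delta\eta$ in each entry. Hence
\[
|\b_i-\b_j|^2\le\frac{|G(\bm e_i-\bm e_j)|^2}{\tau n}\le\frac{(4\Delta\eta)^2}\tau\le(\lambda\beta n)^2 .
\]
For $\v=\v(C_k,C_{k'})$, we have $\v^TD\v\le2\eta^2-2\sigma^2\le-3\sigma^2/2$ and $|\v|^2\le2/(\beta n)$. So the right side of \eqref{eq:means} is at least $3\sigma^2/2-\tau n|\v|^2\ge\sigma^2$. Some pair from these two clusters is therefore at distance at least $\sigma>2(n-1)\lambda$. Theorem~\ref{thm:jvz} applies.
\end{proof}

The first step of the next proof is the bounding ball property of \cite{nguyen}.

\begin{lemma}
\label{lem:failure}
Let $K=2$ and $|C_1|,|C_2|\ge n/3$. Suppose every entry of $D\v(C_1,C_2)$ is at most $\zeta$ in magnitude. Let $U,U'$ be index sets of size at least $\beta n$, each of $\LF_p$-diameter at most $\sigma/2$, at $\LF_p$-distance at least $\sigma$ from each other. If $\beta\sigma^2>23\zeta$, then no choice of $L$ and $\lambda$ recovers $C_1,C_2$.
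\end{lemma}

\begin{proof}
Suppose the solution of \eqref{eq:son} takes distinct values $\x,\x'$ on $C_1,C_2$, and put $\bm e=(\x-\x')/|\x-\x'|$. For $i\in C_1$, optimality gives
\[
\b_i=\x+\lambda|C_2|\bm e+\lambda\sum_{j\in C_1}\bm z_{ij},\qquad\bm z_{ij}=-\bm z_{ji},\quad|\bm z_{ij}|\le1 ,
\]
and symmetrically for $C_2$. Averaging shows that $|\bar\b_{C_1}-\bar\b_{C_2}|\ge\lambda n$, and that each point of $C_k$ is within $\lambda|C_k|$ of $\bar\b_{C_k}$. So the embedded set has diameter at most $2|\bar\b_{C_1}-\bar\b_{C_2}|$. By \eqref{eq:means} and Cauchy--Schwarz with $\v=\v(C_1,C_2)$, its squared diameter is at most
\[
4|\v|\,|G\v|\le4\sqrt{9/(2n)}\cdot2\zeta\sqrt n\le17\zeta .
\]
On the other hand, testing $G$ on $\v(U,U')$ gives $|\mu_1|\ge\frac34\beta\sigma^2n$. The first row of $G$ vanishes, so $\b_1=0$. Since $\sum_i|\b_i|^2\ge|\mu_1|$, the squared diameter is at least $\frac34\beta\sigma^2>17\zeta$. This is a contradiction.
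\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}

Let $p\ge d$. Each $S_k$ has positive mass, and the sample almost surely becomes dense in it. By Theorem~\ref{thm:worst}, distances within clusters tend to zero. Distances between clusters are at least $\min_{k\ne k'}\dist(S_k,S_{k'})^p>0$, and all distances are bounded. Lemma~\ref{lem:success} applies for all large $n$.

Let $p<d$. Rescale $W_k$ and $u_k$ from Appendix~\ref{app:peano} by $s_k$ and $s_k^p$ respectively, and take a subsequential Hausdorff limit of the graphs. This gives a compact connected $W\subset[0,1]^d$ and a function $u$ on it satisfying \eqref{eq:holder}. The set $W$ contains every corner of the cube, and $u(0)=0$. The corner $y=\bm e_d$ does not belong to the first of the $3^d$ subcubes, so $\sigma:=u(y)>0$.

Let primes denote reflection in the hyperplane $x_1=-\delta/2$, and extend $u$ to $W'$ by reflection. Inequality \eqref{eq:holder} persists, since $|x-z'|\ge|x-z|$ for $x,z\in W$. Put mass $(1-\delta)/4$ at each of $0,y,0',y'$. Spread the remaining mass $\delta$ symmetrically, with support $W\cup W'$.

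Let $U,U'$ index the samples at $0$ and at $y$. They have diameter zero and are at distance at least $\sigma$. For small $\delta$, each eventually holds at least $n/5$ points. We have $\LF_p(0,0'),\LF_p(y,y')\le\delta^p$, and all distances are bounded independently of $\delta$. By the law of large numbers, all entries of $D\v(C_1,C_2)$ are eventually $O(\delta)$. For small $\delta$, Lemma~\ref{lem:failure} applies. \qed

\subsection{Proof of Theorem \ref{thm:twin}}

By Pythagoras, the cost of a chain is the cost of its projection to $\R^d$ plus $\delta^2$ for each change of cluster. So leapfrog distances within a cluster are those of Theorem~\ref{thm:bm}, and distances between clusters are larger by exactly $\delta^2$. Let $\eta$ be the leapfrog diameter of one cluster, and let $\Delta=\eta+\delta^2$.

If $\eta\le\delta^2/100$, then Lemma~\ref{lem:success} applies to the $2n$ points with $\beta=1/2$ and $\sigma=\delta^2$. With Theorem~\ref{thm:bm}, this gives all three statements of success.

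For failure, pair the two copies of each point. This shows that we may take $\zeta=2\Delta\delta^2$ in Lemma~\ref{lem:failure}. Let $U$ and $U'$ consist of the points of both clusters with times in $[0,t]$ and $[1-t,1]$ respectively.

For $d\ge5$, take $t=0.1$. By Theorem~\ref{thm:bm}(c), with probability tending to $1$ we may take $\beta=0.09$ and $\sigma=0.7\epsilon_n$, and we have $\Delta\le2\epsilon_n$. Then $\beta\sigma^2>0.04\epsilon_n^2>23\zeta$.

For $d=4$, we may assume $\epsilon<1$. Write $r=e^{-\sqrt{\log n}}$ and $\iota=\epsilon/7$, and take $t=r^{3\iota}$, $\beta=t/2$ and $\sigma=r^{1+\iota}$. By Theorem~\ref{thm:bm}(b), with probability tending to $1$, we have $\Delta\le r^{1-\iota}$ and the sets $U,U'$ are at distance at least $\sigma$. Now apply the same theorem to each end interval, using Brownian scaling and $\log(tn)\sim\log n$. It bounds the diameters of $U$ and $U'$ by $tr^{1-\iota}+\delta^2\le\sigma/2$. Finally $\beta\sigma^2=r^{2+5\iota}/2$, whereas $\zeta\le2r^{2+6\iota}$. Lemma~\ref{lem:failure} applies for large $n$. \qed

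\end{document}
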